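# Only the Square Loss Is Benign for Deep Linear Networks with a Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep linear networks trained with the square loss have no spurious local minima, whatever the data and the widths. Without a bottleneck, the same holds for every differentiable convex loss. With a bottleneck, the property is regarded as special to the square loss, but the evidence has consisted of examples. We prove this in general. Fix any architecture with a bottleneck and any continuous loss satisfying a mild nondegeneracy condition. Then all local minima are global for every data set if and only if the loss is a square loss, up to a linear change of output coordinates, an encoding of the labels, and sample weights. The loss need not be smooth or convex. As a consequence, we find the exact width below which cross-entropy has spurious minima. We also show that training a width-one network is NP-hard for cross-entropy and for every non-quadratic convex coordinatewise regression loss with a unique minimizer.

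## 1 Introduction

A linear network with a narrow hidden layer represents the linear maps of bounded rank. Such layers occur in autoencoders, reduced-rank regression, embedding models, and low-rank adapters. Their function space is not convex. Even so, with the square loss every local minimum of the training objective is global (Baldi & Hornik, 1989; Kawaguchi, 2016).

Many applications use other losses, such as cross-entropy, Poisson likelihoods, or robust penalties. If there is no bottleneck, every differentiable convex loss is free of spurious minima (Laurent & von Brecht, 2018). Trager et al. (2020) showed that these two results have different causes. The second comes from convexity of the function space, and the first from the geometry of the Euclidean distance to low-rank matrices. They argued that the first is particular to the square loss, using examples in which the Frobenius norm is replaced by another quadratic form on matrices.

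Such examples show that some convex objectives fail. They do not decide whether a given per-sample loss fails, or whether another loss shares the good behavior of the square loss. We study the following question: *for which losses is a linear network with a bottleneck free of spurious local minima on every data set?*

### 1.1 Contributions

- We prove a converse to the Baldi–Hornik theorem. For each architecture with a bottleneck, square losses are the only nondegenerate losses without spurious minima (Theorem 3.4). Every other such loss has spurious minima that lie behind a barrier and survive small perturbations of the inputs.
- We apply this to all continuous regression losses with a unique minimizer, and to cross-entropy. With $K$ classes and input dimension $d$, cross-entropy is free of spurious minima exactly when every width is at least $\min\{d,K-1\}$ (Corollary 3.5).
- We show that non-quadratic convex coordinatewise regression losses with a unique minimizer can have exponentially many spurious minima. For these losses and for cross-entropy, training at width one is NP-hard (Theorem 3.7).

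### 1.2 Related Work

**Loss landscapes.** The early results for the square loss made assumptions on the data. These were removed by Zhou & Liang (2018) for two layers and by Zhang (2019) for all depths. Zhang also showed that, for differentiable convex losses, depth creates no spurious minima if the two-layer network has none. This leaves open which losses pass the two-layer test. Zhu et al. (2018) obtained benign landscapes for well-conditioned objectives with a low-rank unconstrained solution, which is a condition on the data as well as the loss. To our knowledge, the losses that work for all data have not been characterized before.

**Low-rank approximation.** Weighted low-rank approximation can have spurious minima (Srebro & Jaakkola, 2003) and is NP-hard (Gillis & Glineur, 2011). Hardness results are also known for the entrywise $\ell_1$ norm (Gillis & Vavasis, 2018) and for $\ell_p$ norms (Ban et al., 2019). These works treat particular losses with identity inputs. We allow arbitrary inputs and treat whole classes of losses.

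**Penalties, symmetry, and tightness.** For the square loss under a rank constraint, Duan & Montúfar (2025) showed that a growing penalty and group augmentation both reproduce a hard invariance constraint. We prove and use analogues of these two facts for general losses. The use of iterated sets of minimizers and their connectedness follows Kuiper's (1962) top-sets in the theory of tight immersions; see also Banchoff (1970).

## 2 Preliminaries

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product. The standard basis vectors are $e_i$, and $\mathbf 1$ is the all-ones vector. A minimum over the empty set is $+\infty$.

### 2.1 Deep Linear Networks

A linear network with positive widths $d_0,\dots,d_L$ has parameters $\theta=(W_1,\dots,W_L)$, where $W_j\in\mathbb R^{d_j\times d_{j-1}}$. It computes the matrix $\mu(\theta)=W_L\cdots W_1$. Put $d=d_0$, $m=d_L$, and $r=\min_j d_j$. The image of $\mu$ is
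$$\mathcal M_r=\{W\in\mathbb R^{m\times d}:\operatorname{rank}W\le r\}.$$
The network has a *bottleneck* if $r<\min\{d,m\}$.

### 2.2 Losses and Risks

A *loss* is a function $\ell:\mathbb R^m\times\mathcal Y\to\mathbb R$ such that each $\ell(\cdot,y)$ is continuous and bounded below. The label set $\mathcal Y$ is arbitrary. A *data set* $\mathcal D$ is a finite list of pairs $(x_i,y_i)\in\mathbb R^d\times\mathcal Y$, with risk
$$R_{\mathcal D}(W)=\sum_i\ell(Wx_i,y_i).$$
The loss is *benign* for an architecture if, for every $\mathcal D$, every local minimum of $R_{\mathcal D}\circ\mu$ is global.

**Definition 2.1.** We call $\ell$ a *square loss* if
$$\ell(z,y)=a(y)\,(z-\tau(y))^{\mathrm T}Q\,(z-\tau(y))+c(y)$$
for one positive definite matrix $Q$ and functions $a\ge0$, $\tau$, and $c$ of the label.

Let $\mathcal C_d$ be the closure of $\{c_1R_{\mathcal D}+c_0: c_1>0,\ c_0\in\mathbb R\}$ under uniform convergence on compact sets. Data sets can be repeated and concatenated, so $\mathcal C_d$ is a closed convex cone. It contains the constants.

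The members of $\mathcal C_1$ are functions on $\mathbb R^m$, and they include every $\ell(\cdot,y)$. If $g\in\mathcal C_1$, then $z\mapsto g(sz)$ is in $\mathcal C_1$ for every real $s$. Likewise, $W\mapsto g(Wx)$ is in $\mathcal C_d$ for every $x\in\mathbb R^d$.

**Definition 2.2.** The loss is *nondegenerate* if $\mathcal C_1$ contains all linear functions and a strictly convex function $f$ that is superlinear, meaning $f(z)/\|z\|\to\infty$ as $\|z\|\to\infty$.

In this case $\mathcal C_d$ also contains all linear functions. Some such condition is needed. For instance, the loss $\|z\|^4$ ignores the label and is benign, because shrinking $W_1$ lowers any positive risk.

### 2.3 Traps

**Definition 2.3.** Let $S\subseteq\mathbb R^{m\times d}$ be closed and let $F$ be continuous. A bounded open set $O$ is a *trap* of $F$ on $S$ if
$$\inf_S F<\min_{\overline O\cap S}F<\min_{\partial O\cap S}F.\tag{1}$$

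Suppose $O$ is a trap of $R_{\mathcal D}$ on $\mathcal M_r$, and let $W^*$ attain the middle minimum. Then $W^*\in O$. Since $\mu$ is continuous and onto $\mathcal M_r$, every $\theta\in\mu^{-1}(W^*)$ is a non-global local minimum. Any path from $\theta$ to a lower risk must first rise to the right-hand value in (1). Traps persist under sufficiently small locally uniform perturbations of $F$.

## 3 Main Results

### 3.1 Nondegenerate Losses

The following criteria, proved in Appendix A.1, show that Definition 2.2 is mild.

**Proposition 3.1.** *The loss is nondegenerate in each of these cases.*

1. *There are labels $y_1,\dots,y_k$ such that the functions $\ell(\cdot,y_i)$ are differentiable at $0$ with gradients spanning $\mathbb R^m$. Their sum is either strictly convex, or $C^2$ near $0$ with positive definite Hessian at $0$.*
2. *We have $\mathcal Y=\mathbb R^m$ and $\ell(z,y)=\rho(z-y)$, where $\rho$ is continuous and has a unique global minimizer.*

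**Example 3.2.** The first case covers the multi-label logistic and Poisson losses. The second covers the $\ell_p$, Huber, quantile, Cauchy, and Tukey losses.

The hinge loss $\sum_j(1-y_jz_j)_+$, with $y\in\{\pm1\}^m$, is also nondegenerate. Its gradients at $0$ span $\mathbb R^m$, which gives the linear functions as in Appendix A.1. Symmetrizing it gives $g(z)=\sum_j(|z_j|-1)_+\in\mathcal C_1$, and $\int_0^\infty g(sz)s^{-3}\,ds=\|z\|^2/2$.

### 3.2 Traps on Faces of the Function Space

Giving part of a data set a large weight nearly confines the model to the minimizers of that part. We iterate this operation. Call $\mathcal M_r$ a *face*. If $S$ is a face and $F\in\mathcal C_d$ attains its minimum on $S$, call $\arg\min_S F$ a face as well. The next statement is proved in Appendix A.2.

**Proposition 3.3.** *If $O_1,\dots,O_k$ are traps of some $h\in\mathcal C_d$ on a face, then there is a data set $\mathcal D$ for which they are all traps of $R_{\mathcal D}$ on $\mathcal M_r$.*

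### 3.3 Characterization of Benign Losses

Our main theorem is proved in Appendix A.3.

**Theorem 3.4.** *Fix an architecture with a bottleneck and a nondegenerate loss $\ell$. The following are equivalent.*

1. *The loss is benign for this architecture.*
2. *No risk $R_{\mathcal D}$ has a trap on $\mathcal M_r$.*
3. *The loss is a square loss.*

The main step is that condition 2 forces every compact face to be connected. By averaging data over rotations of two input coordinates, we construct a face that can be connected only if it is a closed curve. Passing to further faces shows that this curve is an ellipse, on which every risk is affine. The resulting functional equation has only quadratic solutions.

The following consequences are proved in Appendix A.4.

**Corollary 3.5.**

1. *Let $\rho$ be continuous with a unique global minimizer. For a network with a bottleneck, $\rho(z-y)$ is benign if and only if $\rho$ is a quadratic polynomial.*
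2. *A nondegenerate differentiable convex loss is benign for an architecture if and only if there is no bottleneck or the loss is a square loss.*
3. *Cross-entropy $\ell(z,y)=\log\sum_j e^{z_j}-z_y$ with $K\ge2$ classes is benign if and only if $r\ge\min\{d,K-1\}$.*

**Remark 3.6.** Since traps are stable, the inputs of a bad data set can be put in general position. If $\ell$ is convex and $d\ge r+2$, they can instead be given unit norm. To see this, take a bad data set in dimension $d-1$, scale it into the unit ball, and replace each $x$ by the two inputs $(x,\pm\sqrt{1-\|x\|^2})$. By convexity, the new risk at $[W,w]$ is at least twice the old risk at $W$, with equality for $w=0$. A spurious minimum $W^*$ therefore gives a spurious minimum $[W^*,0]$.

### 3.4 Number of Minima and Hardness

With the square loss, a global minimum is given by a singular value decomposition (Eckart & Young, 1936). The next theorem, proved in Appendix A.5, shows that many other losses admit no efficient substitute.

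**Theorem 3.7.** *Let $\rho:\mathbb R\to\mathbb R$ be convex, with a unique minimizer, and not a quadratic polynomial. Let $\ell(z,y)=\sum_j\rho(z_j-y_j)$.*

1. *For every architecture with a bottleneck, some risk has at least $2^{\min\{d,m\}-r}-1$ pairwise disjoint traps on $\mathcal M_r$.*
2. *Given $d$, $m$, and a rational data set, it is NP-hard to find a rational $W\in\mathcal M_1$ with $R_{\mathcal D}(W)\le\inf_{\mathcal M_1}R_{\mathcal D}+1$.*

*Statement 2 also holds for cross-entropy, with the number of classes part of the input.*

## 4 Conclusion

Among nondegenerate losses, the absence of spurious minima in a single bottleneck architecture characterizes the square loss (Theorem 3.4). Together with the result of Laurent & von Brecht (2018), this determines all benign pairs of a linear architecture and a nondegenerate differentiable convex loss (Corollary 3.5). For any other nondegenerate loss, a guarantee against spurious minima in the presence of a bottleneck must make assumptions on the data.

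## 5 Limitations and Future Work

Our results concern worst-case data. The proof of Theorem 3.4 does not bound the size of a bad data set, although the data sets in the hardness reductions have polynomial size. We use the freedom to choose the inputs, so the corresponding characterization for matrix approximation with identity inputs is not covered. We do not treat bias terms, and we prove hardness only at width one. It would also be useful to know how often traps occur under natural data distributions.

## References

- Baldi, P. and Hornik, K. Neural networks and principal component analysis: Learning from examples without local minima. *Neural Networks*, 1989.
- Ban, F., Bhattiprolu, V., Bringmann, K., Kolev, P., Lee, E., and Woodruff, D. A PTAS for $\ell_p$-low rank approximation. *SODA*, 2019.
- Banchoff, T. The spherical two-piece property and tight surfaces in spheres. *J. Differential Geometry*, 1970.
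- Duan, H. and Montúfar, G. Understanding learning invariance in deep linear networks. arXiv:2506.13714, 2025.
- Eckart, C. and Young, G. The approximation of one matrix by another of lower rank. *Psychometrika*, 1936.
- Gillis, N. and Glineur, F. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.*, 2011.
- Gillis, N. and Vavasis, S. On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation. *Math. Oper. Res.*, 2018.
- Jordan, P. and von Neumann, J. On inner products in linear, metric spaces. *Annals of Mathematics*, 1935.
- Kawaguchi, K. Deep learning without poor local minima. *NeurIPS*, 2016.
- Kuiper, N. On convex maps. *Nieuw Archief voor Wiskunde*, 1962.
- Laurent, T. and von Brecht, J. Deep linear networks with arbitrary loss: All local minima are global. *ICML*, 2018.
- Motzkin, T. and Straus, E. Maxima for graphs and a new proof of a theorem of Turán. *Canadian J. Math.*, 1965.
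- Nesterov, Y. Random walk in a simplex and quadratic optimization over convex polytopes. CORE Discussion Paper, 2003.
- Srebro, N. and Jaakkola, T. Weighted low-rank approximations. *ICML*, 2003.
- Trager, M., Kohn, K., and Bruna, J. Pure and spurious critical points: A geometric study of linear networks. *ICLR*, 2020.
- Zhang, L. Depth creates no more spurious local minima. arXiv:1901.09827, 2019.
- Zhou, Y. and Liang, Y. Critical points of linear neural networks: Analytical forms and landscape properties. *ICLR*, 2018.
- Zhu, Z., Li, Q., Tang, G., and Wakin, M. Global optimality in low-rank matrix optimization. *IEEE Trans. Signal Processing*, 2018.

## A Appendix

### A.1 Proof of Proposition 3.1

**Case 1.** Put $g_i=\ell(\cdot,y_i)$. Beyond the stated hypotheses, we use only that $g_i\in\mathcal C_1$.

As $s\to0^\pm$, the functions $(g_i(sz)-g_i(0))/|s|$ converge locally uniformly to $\pm\langle\nabla g_i(0),z\rangle$. Hence $\mathcal C_1$ contains all linear functions. Define
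$$f_0(z)=\sum_i\big(g_i(z)+g_i(-z)-2g_i(0)\big)\in\mathcal C_1.$$
If $\sum_i g_i$ has positive definite Hessian $H$ at $0$, then $f_0(sz)/s^2\to z^{\mathrm T}Hz$, and we are done.

Suppose instead that $\sum_i g_i$ is strictly convex. Then $f_0$ is even, nonnegative, and strictly convex, and $f_0(z)=o(\|z\|)$ at $0$. Also $f_0(z)\ge\kappa\|z\|$ for $\|z\|\ge1$, where $\kappa=\min_{\|z\|=1}f_0(z)>0$. Choose $s_j>0$ such that $f_0(s_jz)/s_j\le2^{-j}$ for $\|z\|\le j$. The series
$$f(z)=\sum_{j\ge1}f_0(s_jz)/s_j$$
converges locally uniformly to a strictly convex member of $\mathcal C_1$. Each term is at least $\kappa\|z\|$ for large $\|z\|$, so $f$ is superlinear.

**Case 2.** Let $z_0$ be the minimizer of $\rho$. Choose $\delta>0$ with $\rho\ge\rho(z_0)+3\delta$ on the unit sphere around $z_0$. Let $\sigma$ be the convolution of $\rho$ with a smooth, compactly supported probability density, narrow enough that $|\sigma-\rho|<\delta$ on the closed unit ball around $z_0$. By Riemann sums, every translate of $\sigma$ lies in $\mathcal C_1$.

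The function $\sigma(z)-\delta\|z-z_0\|^2$ is smaller at the center of this ball than anywhere on its boundary. It therefore has an interior minimizer $p$, where $\nabla^2\sigma(p)\succeq2\delta I$. By the inverse function theorem, $\nabla\sigma$ is open near $p$. We can thus choose points $p_i$ near $p$ at which the gradients span $\mathbb R^m$ and the Hessians are positive definite. Now apply Case 1 to $g_i=\sigma(\cdot+p_i)$. ∎

### A.2 Proof of Proposition 3.3

Let $S$ be a face and let $S'=\arg\min_SF$, where $F\in\mathcal C_d$ is normalized so that $\min_SF=0$. For every compact $\Gamma\subseteq S$,
$$\lim_{t\to\infty}\ \min_\Gamma\,(tF+h)=\min_{\Gamma\cap S'}h.\tag{2}$$
Indeed, the minima on the left are nondecreasing in $t$ and bounded above by the right side. If their limit is finite, the minimizers accumulate at a point where $F=0$ and $h$ is at most that limit. This proves (2).

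Let $O$ be a trap of $h$ on $S'$, and let $W'\in S'$ witness the first inequality in (1). Apply (2) to $\{W'\}$, $\overline O\cap S$, and $\partial O\cap S$. It follows that $O$ is a trap of $tF+h\in\mathcal C_d$ on $S$ for all large $t$.

Repeating this along the finite chain that defines the face gives a member of $\mathcal C_d$ with traps $O_1,\dots,O_k$ on $\mathcal M_r$. By stability, some $c_1R_{\mathcal D}+c_0$ with $c_1>0$ has the same traps, and so does $R_{\mathcal D}$. ∎

### A.3 Proof of Theorem 3.4

We begin with three lemmas.

**Lemma A.1.** *Let $H$ be a continuous even function on the unit circle. There is a symmetric $2\times2$ matrix $B$ such that $v^{\mathrm T}Bv\le H(v)$ for all unit vectors $v$, with equality at two linearly independent vectors.*

*Proof.* The symmetric matrices satisfying the inequality form a nonempty closed set, and their eigenvalues are bounded above. Hence one of them, $B$, has maximal trace.

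Suppose equality holds at most at $\pm v_0$. The matrix $\Delta=I-\frac32v_0v_0^{\mathrm T}$ has positive trace, and $v^{\mathrm T}\Delta v<0$ in an open neighborhood of $\pm v_0$. Outside this neighborhood, $H(v)-v^{\mathrm T}Bv$ has a positive minimum. Thus $B+\varepsilon\Delta$ satisfies the inequality for small $\varepsilon>0$, a contradiction. ∎

In the next two lemmas, $\ell$ is nondegenerate and condition 2 of the theorem holds. By Proposition 3.3, no member of $\mathcal C_d$ then has a trap on any face.

**Lemma A.2.** *Every compact face is connected.*

*Proof.* Suppose a face $T$ is the disjoint union of nonempty compact sets $T_1$ and $T_2$. Let $W_0\in T$ have maximal norm, say $W_0\in T_1$. By Cauchy–Schwarz, $W_0$ is the unique minimizer on $T$ of the linear function $-\langle W_0,\cdot\rangle$. A bounded open neighborhood of $T_2$ whose closure misses $T_1$ is a trap of this function on $T$, a contradiction. ∎

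**Lemma A.3.** *Let $T$ be a compact face and let $\pi:\mathbb R^{m\times d}\to\mathbb R^{2\times2}$ be linear. Suppose that each $W\in T$ has $\pi(W)=\lambda vv^{\mathrm T}$ for some $\lambda>0$ and unit vector $v$. Call the line $\mathbb Rv$ the direction of $W$. If two different directions occur in $T$, then all directions occur.*

*Proof.* The direction depends continuously on $W$. By Lemma A.2, the directions that occur form a compact connected subset of the circle of lines. If this subset is proper, it is a closed arc with two distinct endpoints.

There is a quadratic form $v^{\mathrm T}Bv$ that vanishes at the two endpoints and is positive inside the arc: take a product of two linear forms, with the appropriate sign. The minimizers of the linear function $\langle B,\pi(\cdot)\rangle$ on $T$ then form a compact face with exactly two directions. This face is disconnected, contradicting Lemma A.2. ∎

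*Proof of Theorem 3.4.* Condition 1 implies condition 2 by Section 2.3.

Assume condition 3. Replace $x_i$ by $\sqrt{a(y_i)}\,x_i$, use the targets $\sqrt{a(y_i)}\,Q^{1/2}\tau(y_i)$, and absorb $Q^{1/2}$ into $W_L$. The objective becomes $\|W_L\cdots W_1X-Y\|^2$ plus a constant. For arbitrary $X$, $Y$, and widths, every local minimum of this function is global (Zhang, 2019, building on Zhou & Liang, 2018). This gives condition 1.

It remains to show that condition 2 implies condition 3.

**Step 1: A norm associated with the loss.** Take a strictly convex superlinear $f\in\mathcal C_1$. After replacing it by $f(z)+f(-z)-2f(0)$, we may assume that $f$ is even, vanishes at $0$, and is positive elsewhere. For $V\in\mathbb R^{m\times2}$ and $u,p\in\mathbb R^m$, define
$$\Phi(V)=\frac1{2\pi}\int_0^{2\pi}f\big(V(\cos t,\sin t)^{\mathrm T}\big)\,dt,\qquad\varphi(u)=\Phi([u,0]),$$
$$\psi(p)=\max_u\ \big(\langle p,u\rangle-\varphi(u)\big).$$

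The function $\Phi$ is strictly convex and invariant under right multiplication by orthogonal matrices. The function $\varphi$ is even, strictly convex, and superlinear. Hence the maximizer $u(p)$ is unique, and it is continuous and odd in $p$.

The function $\psi$ is finite, even, convex, and coercive, with $\psi(0)=0$. Thus $\Omega=\{\psi\le1\}$ is the unit ball of a norm $\|\cdot\|_\Omega$, and $\partial\Omega=\{\psi=1\}$. The definition of $\psi$ gives $\psi(p')\ge\psi(p)+\langle u(p),p'-p\rangle$. Therefore, for $p\in\partial\Omega$ and $p'\in\Omega$,
$$\langle u(p),p'\rangle\le\langle u(p),p\rangle=1+\varphi(u(p)),\tag{3}$$
and the right side is positive.

**Step 2: A compact face.** Fix a two-dimensional subspace $E\subseteq\mathbb R^m$. Apply Lemma A.1 to $-\|\cdot\|_\Omega^2$ on the Euclidean unit circle of $E$. We obtain a positive definite quadratic form $q\ge\|\cdot\|_\Omega^2$ on $E$, with equality at two independent vectors. Choose $Z\in\mathbb R^{m\times2}$ with range $E$ and $q(Zv)=\|v\|^2$. Then $\psi(Zv)\le1$ for all unit $v$, with equality in at least two directions.

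Since $r-1\le m-2$ and $r+1\le d$, we can choose vectors $z_3,\dots,z_d\in E^\perp$ whose span $U$ has dimension $r-1$. Let $p_j$ be a subgradient of $f$ at $z_j$. The function
$$\sum_{j\ge3}\big(f(We_j)-\langle p_j,We_j\rangle\big)$$
belongs to $\mathcal C_d$. It is minimal exactly when $We_j=z_j$ for all $j\ge3$. Hence the matrices $W=[V,z_3,\dots,z_d]$ in $\mathcal M_r$ form a face $S$. If $d=2$, this face is $\mathcal M_1$ itself.

Such a matrix has rank at most $r$ exactly when $V$ has rank at most one modulo $U$. This means that
$$V=uv^{\mathrm T}+sv_\perp^{\mathrm T}$$
for some $u\in\mathbb R^m$, $s\in U$, and orthonormal basis $v,v_\perp$ of $\mathbb R^2$. Invariance gives $\Phi(V)=\Phi([u,s])=\Phi([u,-s])$. By strict convexity, $\Phi(V)\ge\varphi(u)$, with equality only for $s=0$. Since $U\perp E$, we have on $S$
$$\Phi(V)-\langle Z,V\rangle\ \ge\ \varphi(u)-\langle u,Zv\rangle\ \ge\ -\psi(Zv)\ \ge\ -1.$$

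The left side, as a function of $W$, belongs to $\mathcal C_d$ by Riemann sums. The equality cases therefore form a compact face
$$T=\{W(v):\|v\|=1,\ Zv\in\partial\Omega\},\qquad W(v)=[\,u(Zv)v^{\mathrm T},z_3,\dots,z_d\,].$$
Note that $W(-v)=W(v)$.

**Step 3: The norm is Euclidean.** Put $\pi(W)=Z^{\mathrm T}V$, where $V$ consists of the first two columns of $W$. Let $v$ be a unit vector with $Zv\in\partial\Omega$. By (3), the linear function $v'\mapsto\langle u(Zv),Zv'\rangle$ attains a positive maximum over the unit circle at $v$. Hence $Z^{\mathrm T}u(Zv)=\lambda(v)v$ with $\lambda(v)>0$, and
$$\pi(W(v))=\lambda(v)vv^{\mathrm T}.$$

At least two directions occur in $T$, so all do by Lemma A.3. Consequently $\|\cdot\|_\Omega^2=q$ on $E$. Since $E$ was arbitrary, the norm satisfies the parallelogram law. Thus $\|p\|_\Omega^2=p^{\mathrm T}Ap$ for a positive definite matrix $A$ (Jordan & von Neumann, 1935).

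Return to a fixed $E$. We now have $Z^{\mathrm T}AZ=I$. By (3), $u(Zv)$ is an outer normal to the ellipsoid $\Omega$ at $Zv$, and so it is a multiple of $AZv$. It follows that
$$u(Zv)=\lambda(v)AZv\quad\text{for all unit }v.\tag{4}$$

**Step 4: Every risk is affine on $T$.** Let $h\in\mathcal C_d$. Apply Lemma A.1 to $H(v)=h(W(v))/\lambda(v)$, obtaining a matrix $B_h$. The function $h-\langle B_h,\pi(\cdot)\rangle$ belongs to $\mathcal C_d$, is nonnegative on $T$, and vanishes in two directions. Its zero set in $T$ is a compact face, so it contains every direction by Lemma A.3. Since $T$ has one point in each direction,
$$h(W(v))=\lambda(v)\,v^{\mathrm T}B_hv\quad\text{for all unit }v.\tag{5}$$

Taking $h=1$ gives $\lambda(v)=1/(v^{\mathrm T}B_1v)$ with $B_1$ positive definite. Define
$$\nu=\frac{B_1^{1/2}v}{\|B_1^{1/2}v\|},\qquad J=AZB_1^{-1/2}.$$
The vector $\nu$ ranges over the whole unit circle, and $\lambda(v)vv^{\mathrm T}=B_1^{-1/2}\nu\nu^{\mathrm T}B_1^{-1/2}$. In particular, the right side of (5) is a quadratic form in $\nu$. For $b\in\mathbb R^2$ and $x=(B_1^{1/2}b,0,\dots,0)$, equation (4) gives
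$$W(v)x=\langle\nu,b\rangle J\nu.\tag{6}$$

**Step 5: The functional equation.** Let $g\in\mathcal C_1$ with $g(0)=0$, and put $G(\xi)=g(J\xi)$ for $\xi\in\mathbb R^2$. Fix $b\ne0$ and apply (5) and (6) to $h(W)=g(Wx)$. We find that $G(\langle\nu,b\rangle\nu)$ is a quadratic form in the unit vector $\nu$. It vanishes when $\nu\perp b$, so for some $c_b\in\mathbb R^2$,
$$G(\langle\nu,b\rangle\nu)=\langle\nu,b\rangle\langle\nu,c_b\rangle.\tag{7}$$

For $\eta\ne0$, put $\widetilde G(\eta)=\|\eta\|^2G(\eta/\|\eta\|^2)$. If $\langle\eta,b\rangle=1$, then (7) with $\nu=\eta/\|\eta\|$ gives $\widetilde G(\eta)=\langle\eta,c_b\rangle$. Thus $\widetilde G$ is affine on every line that misses the origin.

By continuity, $\widetilde G$ is affine on every segment that misses the origin. It is therefore affine on each open half-plane whose boundary contains the origin. These affine functions agree on overlaps, so $\widetilde G(\eta)=a+\langle\beta,\eta\rangle$ for all $\eta\ne0$. Equivalently,
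$$g(J\xi)=a\|\xi\|^2+\langle\beta,\xi\rangle.\tag{8}$$

**Step 6: Conclusion.** The matrix $J$ does not depend on $g$. Its range is $AE$, which runs through all two-dimensional subspaces as $E$ does.

Applied to the even function $f$, equation (8) shows that $f$ is a positive definite quadratic form on every such subspace. Hence $\sqrt f$ is a norm satisfying the parallelogram law, and $f(z)=z^{\mathrm T}Qz$ with $Q$ positive definite.

For general $g$, equation (8) shows that on each two-dimensional subspace the even part of $g$ is a multiple of $f$ and the odd part is linear. Any two vectors lie in a common such subspace. So the multiple is the same everywhere, and the odd part is linear on $\mathbb R^m$. Taking $g=\ell(\cdot,y)-\ell(0,y)$, we obtain
$$\ell(z,y)=a(y)z^{\mathrm T}Qz+\langle\beta(y),z\rangle+\ell(0,y).$$
This function is bounded below. Hence either $a(y)>0$, or both $a(y)$ and $\beta(y)$ vanish. Completing the square gives condition 3. ∎

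### A.4 Proof of Corollary 3.5

Part 1 follows from Proposition 3.1 and Theorem 3.4, since a quadratic polynomial with a unique minimizer has a positive definite Hessian.

Laurent & von Brecht (2018) proved that every differentiable convex loss is benign when $r=\min\{d,m\}$. Together with Theorem 3.4, this gives part 2.

For part 3, let $\Pi$ be the orthogonal projection from $\mathbb R^K$ onto $\mathbf 1^\perp\cong\mathbb R^{K-1}$. Cross-entropy depends on $z$ only through $\Pi z$. The map $W_L\mapsto\Pi W_L$ is continuous, open, and surjective. Benignness is therefore equivalent to that of the reduced network with output space $\mathbf 1^\perp$.

On this space, the gradients at $0$ are $\mathbf 1/K-e_y$, which span it, and the Hessian at $0$ is $I/K$. So the reduced loss is nondegenerate. It is nonconstant and grows at most linearly, so it is not a square loss. The reduced network has a bottleneck exactly when $r<\min\{d,K-1\}$, and part 2 applies. ∎

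### A.5 Proof of Theorem 3.7

The first lemma simulates weighted least squares with the loss $\sum_j\rho(z_j-y_j)$. For rectangular $W$, write $\operatorname{tr}W=\sum_iW_{ii}$.

**Lemma A.4.** *There are constants $\gamma,\kappa>0$, depending only on $\rho$, with the following property. Given $C\in\{0,1\}^{m\times d}$ and integers $N,q\ge1$, one can construct in time polynomial in $m,d,N,q$ a rational data set such that*
$$c_1R_{\mathcal D}(\gamma W)+c_0=\|W\|^2-2\operatorname{tr}W+\frac\kappa N\sum_{j,i}C_{ji}W_{ji}^2+O(md/q).$$
*Here $0<c_1=O(1)$, and the error constant depends only on $\rho$ and a bound on $\|W\|$.*

*Proof.* For rational $w>0$, let
$$\sigma(t)=w^{-3}\int_{[0,w]^3}\rho(t-\xi_1-\xi_2-\xi_3)\,d\xi.$$
This function is convex and $C^3$, and it tends to $\rho$ as $w\to0$. We can therefore fix $w$ so that $\sigma''$ is not constant. Choose rationals $\zeta_0,\zeta_1$ with $0<\sigma''(\zeta_0)<\sigma''(\zeta_1)$, and put
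$$a=\sigma''(\zeta_0),\qquad\kappa=\frac{\sigma''(\zeta_1)}a-1,\qquad\gamma=\frac{|\sigma'(\zeta_1)-\sigma'(\zeta_0)|}a.$$
All three numbers are positive.

Set $s=1/q$ and $M=q^3$. For $\|x\|\le1$ and $t\in\{\zeta_0,\zeta_1\}^m$, the *batch* $(x,t)$ consists of the $M^3$ samples
$$\big(x,\ (\xi_1+\xi_2+\xi_3)\mathbf 1-t\big),\qquad\xi_1,\xi_2,\xi_3\in\{w/M,2w/M,\dots,w\}.$$
Since $\rho$ is locally Lipschitz, its average loss is $\sum_j\sigma((Wx)_j+t_j)+O(ms^3)$.

We use two kinds of pairs of batches. By Taylor's theorem, their average losses add up as follows, up to a constant and an error $O(ms^3)$.

- The pair $(se_i,t)$, $(-se_i,t)$ contributes $s^2\sum_j\sigma''(t_j)W_{ji}^2$.
- Let $t=\zeta_0\mathbf 1$, and let $t'$ differ from $t$ only in coordinate $i$. For the appropriate choice of sign, the pair $(\pm s^2e_i,t')$, $(\mp s^2e_i,t)$ contributes $-s^2a\gamma W_{ii}$.

For each $i\le d$, take $N-1$ pairs of the first kind with $t=\zeta_0\mathbf 1$, and one with $t_j=\zeta_{C_{ji}}$. For each $i\le\min\{d,m\}$, take $2N$ pairs of the second kind. Substituting $\gamma W$ for $W$ and dividing the risk by $M^3Nas^2\gamma^2$ gives the claim. ∎

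The second lemma is a quantitative form of the penalty limit. In it, the output space may be any Euclidean space.

**Lemma A.5.** *Let $Z^{\mathrm T}Z=I_d$. Let $h(0)=0$, and let $h$ be $\Lambda$-Lipschitz on the ball $\|W\|\le4$, where $\Lambda\ge1$. Let $0<\delta\le1/8$ and $0<\varepsilon\le\delta/\Lambda^2$. Suppose that $F$ is convex and that, on this ball,*
$$\big|F(W)-\big(\|W\|^2-2\langle Z,W\rangle+\varepsilon h(W)\big)\big|\le\varepsilon\delta.$$
*If $W\in\mathcal M_1$ and $F(W)\le\inf_{\mathcal M_1}F+\varepsilon\delta$, then $W\ne0$. A unit vector $v$ spanning its row space satisfies*
$$h_*\le h(Zvv^{\mathrm T})\le h_*+4\delta,\qquad\text{where }h_*=\min_{\|v'\|=1}h(Zv'v'^{\mathrm T}).$$

*Proof.* For a matrix $W=uv^{\mathrm T}$ with $\|v\|=1$, put $\Delta=\|W-Zvv^{\mathrm T}\|$. Then $\|W\|^2-2\langle Z,W\rangle=\Delta^2-1$. In particular,
$$\inf_{\mathcal M_1}F\le-1+\varepsilon h_*+\varepsilon\delta<-3/4.$$
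Also $|F(0)|\le1/64$, and $F>7$ at rank-one matrices of norm $4$. By convexity along rays, $F>7$ at rank-one matrices of larger norm. So the given $W$ is nonzero and lies in the ball.

Comparing values gives $\Delta^2+\varepsilon h(W)\le\varepsilon h_*+3\varepsilon\delta$. Hence
$$h(Zvv^{\mathrm T})\le h_*+3\delta+\Lambda\Delta-\Delta^2/\varepsilon\le h_*+3\delta+\varepsilon\Lambda^2/4\le h_*+4\delta.\qquad∎$$

*Proof of Theorem 3.7.* **Number of traps.** By Proposition 3.1, $\mathcal C_d$ contains all linear functions. It is invariant under rescaling $W$. Lemma A.4 with $N=1$ and $q\to\infty$ therefore shows that it contains $\|W\|^2+\kappa\sum C_{ji}W_{ji}^2$ for every binary $C$, including $C=0$.

Put $k=\min\{d,m\}-r$, and let $Z=\operatorname{diag}(2I_{r-1},I_{k+1})$, padded with zeros. The minimizers of $\|W-Z\|^2$ on $\mathcal M_r$ are the rank-$r$ truncations of the singular value decompositions of $Z$. These are the matrices $\operatorname{diag}(2I_{r-1},vv^{\mathrm T})$ with $\|v\|=1$, and they form a face.

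On this face, $\|W\|^2+\kappa\sum_iW_{ii}^2$ equals a constant plus $\kappa\sum_iv_i^4$. Its minimizers are the $2^k$ matrices given by $v_i=\pm1/\sqrt{k+1}$. A linear function taking distinct values on this finite face has $2^k-1$ disjoint traps on it. Proposition 3.3 gives statement 1.

**Hardness for regression.** We reduce from computing the clique number $\omega$ of a graph with $n$ vertices and nonempty edge set $\mathcal E$. Motzkin & Straus (1965) proved that, over probability vectors $p$,
$$\max_p\sum_{\{a,b\}\in\mathcal E}p_ap_b=\frac12\Big(1-\frac1\omega\Big).\tag{9}$$
By repeating the data set, an algorithm with additive error $1$ achieves any prescribed inverse-polynomial error in polynomial time.

Take $m=d=n$ and $Z=I$. Set $C_{ab}=0$ on edges and $C_{ab}=1$ otherwise, including on the diagonal. Let $h(W)=\sum C_{ab}W_{ab}^2$, so that we may take $\Lambda=8$. By (9) with $p_a=v_a^2$, we have $h_*=1/\omega$.

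Put $\delta=1/(8n^2)$. For polynomially large $N$ and $q$, Lemma A.4 provides a function $F$ satisfying Lemma A.5 with $\varepsilon=\kappa/N$. Rescaling by $\gamma$ does not change row spaces. So from an approximate minimizer of the risk we can compute the rational number
$$h(vv^{\mathrm T})\in\Big[\frac1\omega,\ \frac1\omega+\frac1{2n^2}\Big],$$
which determines $\omega$.

**Hardness for cross-entropy.** We use the cubic form of Nesterov (2003). Index the input coordinates by the vertices, the edges, and one extra index $0$. Thus $d=n+|\mathcal E|+1$. Take $K=4d$ classes. Replacing $W$ by $\Pi W$ preserves the risk and does not increase the rank, so we work with output space $\mathbf 1^\perp$.

Let the columns of $Z$ be supported on disjoint blocks of four classes. Column $0$ has entries $(5,-3,-1,-1)/6$, and every other column has entries $(1,1,-1,-1)/2$. The columns are orthonormal, lie in $\mathbf 1^\perp$, and satisfy $\sum_j(Zv)_j^3=\frac49v_0^3$.

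Form a multiset $\mathcal X$ as follows. For each edge $ab$, include the four vectors $\chi e_a+\chi'e_b+\chi\chi'e_{ab}$ with $\chi,\chi'\in\{\pm1\}$. Then add pairs $\pm e_i$ until $\sum_{x\in\mathcal X}xx^{\mathrm T}=DI$, where $D=4|\mathcal E|$. We have
$$\sum_{x\in\mathcal X}\langle v,x\rangle^3=24\sum_{ab\in\mathcal E}v_av_bv_{ab}.$$
Define $h(W)=\sum_{x\in\mathcal X}\sum_j(Wx)_j^3$. Its Lipschitz constant on the ball $\|W\|\le4$ is $O(|\mathcal X|)$.

For a small rational $s>0$, include the sample $(sx,y)$ for every $x\in\mathcal X$ and every class $y$. For $z\perp\mathbf 1$ with $\|z\|\le1$,
$$\sum_y\ell(z,y)=K\log K+\frac12\|z\|^2+\frac16\sum_jz_j^3+O(\|z\|^4).$$
Up to a constant, these samples contribute $\frac12Ds^2\|W\|^2+\frac16s^3h(W)+O(|\mathcal X|s^4)$ on the ball.

Next we add the linear term. Each column $-6Ze_i$ is a sum of at most six vectors of the form $e_{y'}-e_y$. For each of these, include $(x,y)$ and $(-x,y')$ with $x=Ds^2e_i/6$. Such a pair contributes $2\log K+\langle e_{y'}-e_y,Wx\rangle+O(D^2s^4)$. In total, the linear term is $-Ds^2\langle Z,W\rangle$.

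After subtracting a constant and multiplying by $2/(Ds^2)$, the risk on the ball is
$$\|W\|^2-2\langle Z,W\rangle+\varepsilon h(W)+O\big(s^2\operatorname{poly}(n)\big),\qquad\varepsilon=\frac s{3D}.$$
For any inverse-polynomial $\delta$, Lemma A.5 thus applies with an inverse-polynomial $s$.

Finally,
$$h(Zvv^{\mathrm T})=\frac{32}3v_0^3\sum_{ab\in\mathcal E}v_av_bv_{ab}.$$
Let $t_0,t_1,t_2$ be the squared norms of the extra, vertex, and edge parts of $v$. By Cauchy–Schwarz and (9), the minimum for given $t_0,t_1,t_2$ is
$$-\frac{32}3\,t_0^{3/2}\,t_1\,t_2^{1/2}\sqrt{(1-1/\omega)/2}.$$
Optimizing over $t_0+t_1+t_2=1$ gives $h_*=-c\sqrt{1-1/\omega}$, where $c=32/(3\sqrt{864})$. The values for distinct $\omega\le n$ differ by at least $c/(2n^2)$. With $\delta=c/(16n^2)$, the rational number $h(Zvv^{\mathrm T})$ computed from an approximate minimizer determines $\omega$. ∎
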